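# Continuous selections of the Pareto solution map in quasiconvex semi-infinite vector optimization: a dichotomy for ordering cones

Claude

*Autonomous unpublished manuscript*

**Keywords:** Quasiconvex semi-infinite vector optimization; Efficient solution map; Lower semi-continuity; Continuous selection; Inverse maximum theorem

**Abstract.** Chuong proved that the Pareto solution map of a continuous cone-quasiconvex semi-infinite problem is lower semi-continuous if the constraint map is lower semi-continuous and each efficient value is attained only once. We ask how far this conclusion can be strengthened for continuous families satisfying both hypotheses at every parameter. The answer depends only on the ordering cone.

Suppose that every nonzero element of the cone is positive on a dense set of extreme directions of the polar cone. This holds for Lorentz cones of dimension at least three and for positive semidefinite cones. Then, for parameters in a compact subset of a Euclidean space, a local continuous selection passes through every efficient solution.

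For every other cone, each closed-valued lower semi-continuous multifunction from a metric space to $\mathbb R^q$ is the image of such a Pareto solution map under one fixed continuous map. Continuous selections may then fail to exist on every parameter interval. For the componentwise order with at least two criteria, the fixed map can be a coordinate projection.

## 1. Introduction

Throughout, $K\subset\mathbb R^m$ is a closed convex pointed cone with nonempty interior, and $y\preceq_K y'$ means $y'-y\in K$. A map $f:\mathbb R^n\to\mathbb R^m$ is *$K$-quasiconvex* if all the sets $\{x\mid f(x)\preceq_K y\}$ are convex. Following Chuong [5], we study the problem

$$\min\nolimits_K f(x)\quad\text{s.t. } g(x,t)\le 0\quad\forall t\in T. \tag{1.1}$$

Here $f$ is continuous and $K$-quasiconvex, $T$ is any nonempty set, and each $g(\cdot,t)$ is continuous and quasiconvex. The pairs $p=(f,g)$ form a metric space $P$. Convergence in $P$ means uniform convergence of the objectives on every bounded set $B$ and of the constraints on $B\times T$; see [5, Remark 2.2].

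Let $C(p)$ be the feasible set of (1.1). Let $\mathcal S(p)$ be the set of *efficient* (Pareto) solutions, that is, of those $\bar x\in C(p)$ for which no $x\in C(p)$ satisfies $f(x)\preceq_K f(\bar x)$ and $f(x)\ne f(\bar x)$. By [5, Theorem 3.1], $\mathcal S$ is lower semi-continuous (lsc) at $p$ under two hypotheses:

(i) $C(p)\neq\emptyset$ and $C$ is lsc at $p$.

(ii) If $\bar x\in\mathcal S(p)$, $x\in C(p)$ and $f(x)\preceq_K f(\bar x)$, then $x=\bar x$.

In [5], (ii) is phrased as uniqueness of the minimizer over $C(p)$ of the scalarization $x\mapsto\min\{\alpha\mid f(x)\preceq_K f(\bar x)+\alpha e\}$, where $e\in\operatorname{int}K$. The two forms agree because the minimal value is $0$.

We write $P_0$ for the set of all $p\in P$ satisfying (i) and (ii). A continuous map $\lambda\mapsto p_\lambda=(f_\lambda,g_\lambda)$ from a metric space $\Lambda$ into $P_0$ is called an *admissible family*. A *selection* of the family is a map $s$ with $s(\lambda)\in\mathcal S(p_\lambda)$.

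The examples in [5] show that neither hypothesis can be omitted. They leave open whether the *conclusion* is the best possible. Lower semi-continuity provides efficient solutions of nearby problems close to a given one, and the next question is whether they can be chosen continuously. Michael's theorems [14] do not settle this. They require closed values that are convex or equi-locally connected, and $\mathcal S$ need not have any of these properties.

We briefly recall the closest earlier work. The pseudo-Lipschitz property, which is stronger than lower semi-continuity, was obtained in [6,7] for linear and convex problems under restricted perturbations and further assumptions. For a single problem, Peleg [15] and Luc [13] proved contractibility of efficient frontiers under convexity. Warburton [17] showed that quasiconvexity does not even ensure a connected efficient set for the componentwise order. The positive results of Benoist [1,2] and of Chen and Han [4] rely on strictness or shading assumptions. In scalar optimization, Komiya [12] proved an inverse of Berge's maximum theorem, representing upper semi-continuous multifunctions with nonempty compact convex values as solution maps; see also Cotrina and Fierro [8]. We know of no published counterpart for Pareto solution maps, and of no classification of the cones for which (i) and (ii) yield continuous selections.

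Our goal is to prove that the ordering cones fall into two classes. For the cones that we call *diffuse* (Definition 2.1), every admissible family on a compact subset of a Euclidean space has a local continuous selection through each efficient solution. Nothing beyond (i) and (ii) is asked of the data. For all other cones an inverse of Chuong's theorem holds: up to a fixed continuous map, every closed-valued lsc multifunction into $\mathbb R^q$ is the Pareto solution map of an admissible family.

Section 2 introduces the condition on the cone and contains the constructions. Section 3 proves the two main theorems and closes with two examples.

## 2. Preliminaries and auxiliary results

A multifunction $\Phi:\Lambda\rightrightarrows\mathbb R^q$ is lsc if $\{\lambda\mid\Phi(\lambda)\cap V\neq\emptyset\}$ is open for every open $V$. We use two facts from [5, Lemma 2.3].

- The graph of $C$ is closed.
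- Hypothesis (i) holds if $\sup_{t\in T}g(\cdot,t)$ takes a negative value and its local minima are global. In particular, (i) holds for a single convex constraint function that is negative somewhere.

Fix $e\in\operatorname{int}K$, let $K^*$ be the positive polar cone, and put

$$\Theta:=\{\ell\in K^*\mid\langle \ell,e\rangle=1\},\qquad E:=\operatorname{cl}(\operatorname{ext}\Theta).$$

Then $\Theta$ is a compact base of $K^*$. Let $\mathcal Y$ be the space of continuous real functions on $E$, with the maximum norm $\|\cdot\|_\infty$. The relations $\le$, $<$ and the operations $\vee=\max$, $\wedge=\min$ are understood pointwise.

For $y\in\mathbb R^m$ define $\hat y\in\mathcal Y$ by $\hat y(\ell):=\langle\ell,y\rangle$. This is the classical functional representation of an ordered space. One has $\hat e=1$, and $y\in K$ if and only if $\hat y\ge0$. Since $K$ is pointed, $y\mapsto\|\hat y\|_\infty$ is a norm. We write $\hat f(x)$ for the function associated with $f(x)$.

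**Definition 2.1.** The cone $K$ is *diffuse* if, for every $k\in K\setminus\{0\}$, the set $\{\ell\in E\mid\langle\ell,k\rangle>0\}$ is dense in $E$.

Changing $e$ only rescales the elements of $E$ continuously, so the definition does not depend on $e$.

**Remark 2.2.** The following cones are diffuse.

- The Lorentz cone in $\mathbb R^m$, $m\ge3$. Here $E$ is a sphere of positive dimension, on which a nonzero $k\in K$ vanishes at most once.
- The cone of positive semidefinite matrices. Here $E=\{vv^\top\mid\|v\|=1\}$, and a nonzero semidefinite form is positive on a dense set of unit vectors.
- The cone of polynomials of degree at most $r$, $r\ge2$, that are nonnegative on $[0,1]$. Here $E$ consists of the point evaluations.

A polyhedral cone with $m\ge2$ is not diffuse, because $E$ is finite and every boundary point of $K$ vanishes somewhere on $E$. A product of two cones is not diffuse either, as one sees by taking $k$ in one factor.

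**Lemma 2.3.** *Let $(p_\lambda)$ be an admissible family, and let $\Pi_\lambda x$ be the point of $C(p_\lambda)$ nearest to $x$.*

(a) *The maps $(\lambda,x)\mapsto f_\lambda(x)$ and $(\lambda,x)\mapsto\Pi_\lambda x$ are continuous.*

(b) *For every $a\in\mathcal Y$, the sets $\{x\mid\hat f_\lambda(x)\le a\}$ and $\{x\mid\hat f_\lambda(x)<a\}$ are convex.*

**Proof.** (a) The first map is continuous by the description of convergence in $P$. Let $(\lambda_j,x_j)\to(\lambda,x)$. By (i), $\Pi_\lambda x$ is a limit of points of the sets $C(p_{\lambda_j})$. Hence

$$\limsup_j\|x_j-\Pi_{\lambda_j}x_j\|\le\|x-\Pi_\lambda x\|.$$

So the sequence $\Pi_{\lambda_j}x_j$ is bounded. Its cluster points belong to $C(p_\lambda)$ and are nearest to $x$. As $C(p_\lambda)$ is convex, they all equal $\Pi_\lambda x$.

(b) By the theorem of Benoist, Borwein and Popovici [3], a map $f$ is $K$-quasiconvex if and only if $\langle\ell,f(\cdot)\rangle$ is quasiconvex for every $\ell\in\operatorname{ext}\Theta$. Quasiconvexity passes to pointwise limits, hence to all $\ell\in E$. Both sets are therefore intersections of convex sets. □

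A *level* on $\Lambda$ is a continuous map $a:\Lambda\to\mathcal Y$, or equivalently a continuous real function on $\Lambda\times E$. The point of using $\mathcal Y$ rather than $\mathbb R^m$ is that maxima and minima of levels are again levels.

Let $X\subset\mathbb R^n$ be nonempty and compact, let $z:\Lambda\times X\to\mathbb R^m$ be continuous, and let $\gamma>0$. Put $K_\gamma:=\{k\in K\mid\|\hat k\|_\infty=\gamma\}$. For a level $a$ and a closed set $X'\subset X$, define

$$\begin{aligned}
O(a,X')&:=\{\lambda\mid \hat z(\lambda,x)<a(\lambda)\text{ for some }x\in X'\},\\
H(a,X')&:=\{\lambda\mid \hat z(\lambda,x)+\hat k\le a(\lambda)\text{ for some }x\in X',\ k\in K_\gamma\}.
\end{aligned}$$

Since $E$, $X'$ and $K_\gamma$ are compact, $O(a,X')$ is open and $H(a,X')$ is closed. Membership of $\lambda$ in either set depends on $a$ only through $a(\lambda)$, and it persists when $a(\lambda)$ is increased.

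The next lemma produces a level that is attainable at every parameter but nowhere leaves room for an improvement of size $\gamma$. Its proof uses the large inductive dimension $\operatorname{Ind}$; see [10]. One has $\operatorname{Ind}\emptyset=-1$ and $\operatorname{Ind}\Lambda\le d$ for $\Lambda\subset\mathbb R^d$. If such a $\Lambda$ is nonempty, $F\subset\Lambda$ is closed and $V\supset F$ is open, then there is an open $W$ with

$$F\subset W\subset\operatorname{cl}W\subset V,\qquad \operatorname{Ind}\partial W<\operatorname{Ind}\Lambda.$$

All these topological notions are relative to $\Lambda$.

**Lemma 2.4.** *Let $K$ be diffuse, let $\Lambda\subset\mathbb R^d$ be compact, and let $X,z,\gamma$ be as above. Suppose that $a^-<a^+$ are levels with $H(a^-,X)=\emptyset$ and $O(a^+,X)=\Lambda$. Then there is a level $a$ such that*

$$a^-<a\le a^+,\qquad O(a,X)=\Lambda,\qquad H(a,X)=\emptyset .$$

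**Proof.** We argue by induction on $\operatorname{Ind}\Lambda$, for all choices of the other data at once. The case $\Lambda=\emptyset$ is trivial.

*Step 1.* There is $\delta>0$ such that no triple $(\lambda,x,k)\in\Lambda\times X\times K_\gamma$ satisfies

$$\hat z(\lambda,x)+\hat k\le\big(a^-(\lambda)\vee\hat z(\lambda,x)\big)+2\delta. \tag{2.1}$$

Otherwise, by compactness, some triple satisfies (2.1) with $\delta=0$. Then $\hat z(\lambda,x)+\hat k\le a^-(\lambda)$ holds at every point of $E$ where $\hat k>0$. These points are dense because $K$ is diffuse, so the inequality holds on all of $E$. This contradicts $H(a^-,X)=\emptyset$.

By uniform continuity, cover $X$ by closed subsets $X_1,\dots,X_N$ with points $x_i\in X_i$ such that

$$\|\hat z(\lambda,x)-\hat z(\lambda,x_i)\|_\infty<\delta\qquad\forall\lambda\in\Lambda,\ x\in X_i.$$

Put $b_i:=\big(a^-\vee\hat z(\cdot,x_i)\big)+\delta$. For $x\in X_i$, the function $b_i(\lambda)$ does not exceed the right-hand side of (2.1). Thus

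$$b_i>a^-,\qquad b_i>\hat z(\cdot,x)\quad\forall x\in X_i,\qquad H(b_i,X_i)=\emptyset. \tag{2.2}$$

*Step 2.* It suffices to prove the following claim.

*If $a>a^-$ is a level with $O(a,X)=\Lambda$ and $i\in\{1,\dots,N\}$, then there is a level $a'$ with $a^-<a'\le a$, $O(a',X)=\Lambda$ and $H(a',X_i)=\emptyset$.*

Indeed, start from $a^+$ and apply the claim for $i=1,\dots,N$ in turn. The levels decrease, so each set $H(\cdot,X_i)$ stays empty once it has become empty.

To prove the claim, use compactness to choose $\varepsilon>0$ with $a-\varepsilon>a^-$ and $O(a-\varepsilon,X)=\Lambda$. The closed set $H(a-\varepsilon,X_i)$ lies in the open set $O(a,X_i)$. Choose an open $W$ with

$$H(a-\varepsilon,X_i)\subset W\subset\operatorname{cl}W\subset O(a,X_i),\qquad\operatorname{Ind}\partial W<\operatorname{Ind}\Lambda .$$

The induction hypothesis applies on $\partial W$, with the set $X_i$ and the levels $a-\varepsilon<a$. Extend the resulting level by Tietze's theorem and truncate it between $a-\varepsilon$ and $a$. We obtain a level $c$ on $\Lambda$ with $a-\varepsilon\le c\le a$ such that the open set

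$$V:=O(c,X_i)\setminus H(c,X_i)$$

contains $\partial W$.

Take a continuous $\theta:\Lambda\to[0,1]$ equal to $1$ on $\partial W$ and to $0$ outside $V$, and set

$$c':=\begin{cases}\theta c+(1-\theta)a&\text{on }\operatorname{cl}W,\\ \theta c+(1-\theta)(a-\varepsilon)&\text{on }\Lambda\setminus W.\end{cases}$$

The formulas agree on $\partial W$, so $c'$ is a level, and $a-\varepsilon\le c'\le a$. At a point of $\operatorname{cl}W$, either $c'=a$, or the point lies in $V$ and $c'\ge c$. At a point outside $W$, either $c'=a-\varepsilon$, or the point lies in $V$ and $c'\le c$. Hence

$$H(c',X_i)\subset W\subset O(c',X_i). \tag{2.3}$$

Finally, take a continuous $\rho:\Lambda\to[0,1]$ equal to $1$ on $H(c',X_i)$ and to $0$ outside $W$, and put

$$a':=(1-\rho)c'+\rho\,(c'\wedge b_i).$$

Then $a^-<c'\wedge b_i\le a'\le c'\le a$. Outside $W$ we have $a'\ge a-\varepsilon$, while $W\subset O(c'\wedge b_i,X_i)$ by (2.2) and (2.3). So $O(a',X)=\Lambda$.

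A point of $H(a',X_i)$ would belong to $H(c',X_i)$, where $a'\le b_i$. This is excluded by (2.2), and the claim follows. □

For an admissible family and a level $a$, put

$$M_a(\lambda):=\{x\in C(p_\lambda)\mid\hat f_\lambda(x)\le a(\lambda)\},\qquad M^\circ_a(\lambda):=\{x\in C(p_\lambda)\mid\hat f_\lambda(x)<a(\lambda)\}.$$

By Lemma 2.3, both sets are convex and $M_a$ has a closed graph.

**Proposition 2.5.** *Let $K$ be diffuse and let $(p_\lambda)$ be an admissible family on a compact set $\Lambda\subset\mathbb R^d$. Let $s_0$ be a continuous selection on a closed, possibly empty, set $A\subset\Lambda$. Suppose that a level $a=a_0$ satisfies*

$$M_a^\circ(\lambda)\ne\emptyset\quad\forall\lambda\in\Lambda,\qquad s_0(\lambda)\in M^\circ_a(\lambda)\quad\forall\lambda\in A, \tag{2.4}$$

*and that all the sets $M_{a_0}(\lambda)$ lie in one closed ball $X$. Then $s_0$ extends to a continuous selection $s$ on $\Lambda$ with $s(\lambda)\in M_{a_0}(\lambda)$.*

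**Proof.** Using Tietze's theorem and then $\Pi_\lambda$, extend $s_0$ continuously to $\Lambda$ with $s_0(\lambda)\in C(p_\lambda)$. Put

$$b(\lambda):=\hat f_\lambda(s_0(\lambda)),\qquad z(\lambda,x):=f_\lambda(\Pi_\lambda x)\quad(x\in X).$$

For a level $a\le a_0$, every $x\in M_a(\lambda)$ lies in $X$ and satisfies $z(\lambda,x)=f_\lambda(x)$. In particular, $\lambda\in O(a,X)$ if and only if $M_a^\circ(\lambda)\neq\emptyset$.

We construct levels $a_0\ge a_1\ge\cdots$ satisfying (2.4) and

$$\|a_j(\lambda)-\hat f_\lambda(x)\|_\infty<1/j\qquad\forall j\ge1,\ \lambda\in\Lambda,\ x\in M_{a_j}(\lambda). \tag{2.5}$$

Given $a_{j-1}$, let $\gamma:=1/j$. The set

$$U:=\{\lambda\mid b(\lambda)<a_{j-1}(\lambda)\}\setminus H(b,X)$$

is open. It contains $A$, by (2.4) and the efficiency of $s_0$ on $A$. Let $\kappa$ be a constant smaller than all values of $b$, $a_{j-1}$ and $\hat z$. Take a continuous $\theta:\Lambda\to[0,1]$ equal to $1$ on $A$ and to $0$ outside $U$, and put $a^-:=\theta b+(1-\theta)\kappa$.

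We have $a^-\le b$ on $U$ and $a^-=\kappa$ elsewhere. Therefore $a^-<a_{j-1}$ and $H(a^-,X)=\emptyset$. Lemma 2.4 gives a level $a$ with $a^-<a\le a_{j-1}$, $O(a,X)=\Lambda$ and $H(a,X)=\emptyset$. Since $a^-=b$ on $A$, this level satisfies (2.4).

The open sets

$$\{\lambda\mid s_0(\lambda)\in M_a^\circ(\lambda)\}\qquad\text{and}\qquad\{\lambda\notin A\mid\Pi_\lambda x\in M_a^\circ(\lambda)\}\quad(x\in X)$$

cover $\Lambda$. Combine the corresponding maps $s_0(\lambda)$ and $\Pi_\lambda x$ by a partition of unity subordinate to a finite subcover. By convexity, this gives a continuous map $x_j$ with $x_j(\lambda)\in M_a^\circ(\lambda)$ and $x_j=s_0$ on $A$. Put

$$y_j(\lambda):=f_\lambda(x_j(\lambda))+\varepsilon_je,\qquad a_j:=\hat y_j,$$

with $\varepsilon_j>0$ so small that $a_j\le a$. Then $a_j$ satisfies (2.4).

If $x\in M_{a_j}(\lambda)$, then $k:=y_j(\lambda)-f_\lambda(x)\in K$. If $\|\hat k\|_\infty\ge\gamma$ held, the vector $\gamma k/\|\hat k\|_\infty$ would show that $\lambda\in H(a,X)$. This proves (2.5).

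The sets $M_{a_j}(\lambda)$ are nonempty, compact and decreasing in $j$, so their intersection $M(\lambda)$ is nonempty. By (2.5), $f_\lambda$ is constant on $M(\lambda)$. Moreover, if $x\in M(\lambda)$, then every feasible $x'$ with $f_\lambda(x')\preceq_Kf_\lambda(x)$ belongs to $M(\lambda)$. Hence $M(\lambda)\subset\mathcal S(p_\lambda)$, and by (ii) it is a singleton $\{s(\lambda)\}$.

The graph of $s$ is closed in $\Lambda\times X$, so $s$ is continuous. By (2.4), $s=s_0$ on $A$. □

The last two lemmas serve the other half of the dichotomy.

**Lemma 2.6.** *If $K$ is not diffuse, there are $w,k\in\mathbb R^m$ with the following property. For every continuous nondecreasing $u:\mathbb R\to\mathbb R$, the map $f^u(\tau):=u(\tau)w-\tau k$ is $K$-quasiconvex and injective, and*

$$f^u(\tau')\preceq_Kf^u(\tau)\iff\tau'\ge\tau\ \text{ and }\ u(\tau')=u(\tau). \tag{2.6}$$

**Proof.** Choose $k\in K\setminus\{0\}$ for which the nonempty set $F:=\operatorname{cl}\{\ell\in E\mid\langle\ell,k\rangle>0\}$ differs from $E$. There is $\ell_0\in\operatorname{ext}\Theta\setminus F$. Being extreme, $\ell_0$ lies outside the compact set $\operatorname{conv}F$. Separate the two and subtract a suitable multiple of $e$ from the separating vector. This gives $w$ with

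$$\langle\ell_0,w\rangle>0=\langle\ell_0,k\rangle,\qquad\langle\ell,w\rangle\le0\quad\forall\ell\in F.$$

For $\ell\in F$ the function $\langle\ell,f^u(\cdot)\rangle$ is nonincreasing. For $\ell\in E\setminus F$ it is a multiple of $u$. All these functions are monotone, so $f^u$ is $K$-quasiconvex.

Consider the vector

$$f^u(\tau)-f^u(\tau')=(u(\tau)-u(\tau'))w+(\tau'-\tau)k.$$

If $\tau'<\tau$, any $\ell\in E$ with $\langle\ell,k\rangle>0$ is negative on it. If $u(\tau')>u(\tau)$, then $\ell_0$ is negative on it. In the remaining case it equals $(\tau'-\tau)k\in K$. This proves (2.6), which implies injectivity. □

For a nondecreasing $u$, put

$$I(u):=\{\tau\in\mathbb R\mid u(\tau')>u(\tau)\ \ \forall\tau'>\tau\}.$$

By Lemma 2.6, this is the efficient set of $f^u$ on $\mathbb R$. We now encode an arbitrary closed-valued lsc multifunction by such sets. The device of continuously varying measures on a zero-dimensional set is borrowed from the theory of Milyutin maps; see [16].

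**Lemma 2.7.** *For each $q\ge1$ there is a continuous map $\pi:\mathbb R\to\mathbb R^q$, of at most linear growth, with the following property. If $\Lambda$ is a metric space and $\Phi:\Lambda\rightrightarrows\mathbb R^q$ is lsc with closed values, then there is a continuous function $(\lambda,\tau)\mapsto u_\lambda(\tau)$, nondecreasing in $\tau$, such that*

$$\pi(I(u_\lambda))=\Phi(\lambda)\qquad\forall\lambda\in\Lambda.$$

**Proof.** We build a forest whose nodes $\nu$ carry an open cube $Q_\nu\subset\mathbb R^q$ and a nondegenerate compact interval $J_\nu$. Enumerate $\mathbb Z^q$ as $\zeta_1,\zeta_2,\dots$ in order of nondecreasing maximum norm. The roots, which form generation $0$, are the integers $i\ge1$, with

$$Q_i:=\zeta_i+(-1,1)^q,\qquad J_i:=[2i,2i+1].$$

An open interval is the union of its open left, middle and right halves. So $Q_\nu$ is the union of $3^q$ open cubes of half its side. Give $\nu$ exactly $2\cdot3^q$ children, and assign each of these cubes to *two* of them. Assign to the children pairwise disjoint subintervals of $J_\nu$ of equal length.

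Let $D$ be the closed set of points that lie in an interval of every generation. Its points correspond to the infinite branches. For $\tau\in D$, let $\pi(\tau)$ be the common point of the closed cubes $\operatorname{cl}Q_\nu$ along its branch. This map is continuous on $D$. Extend it affinely over the bounded gaps of $D$ and by a constant to the left of $D$. The extension is continuous, and its coordinates are bounded in absolute value by $|\tau|+2$.

Now let $\Phi$ be given. Choose continuous functions $\omega_\nu:\Lambda\to[0,1]$, depending only on $Q_\nu$, that are positive exactly on the open sets $\{\lambda\mid\Phi(\lambda)\cap Q_\nu\neq\emptyset\}$. Put $\mu_i:=\omega_i$ for the roots. For a child $\nu'$ of $\nu$ put

$$\mu_{\nu'}:=\mu_\nu\,\frac{\omega_{\nu'}}{\sum_{\nu''}\omega_{\nu''}},$$

where the sum runs over the children of $\nu$. The sum vanishes exactly where $\omega_\nu$ does, and there we put $\mu_{\nu'}:=0$. By induction,

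$$\mu_\nu>0\iff\omega_\nu>0,\qquad\sum_{\nu'}\mu_{\nu'}=\mu_\nu,\qquad0\le\mu_{\nu'}\le\mu_\nu/2.$$

The last bound holds because each cube is used twice. It also shows that $\mu_{\nu'}$ is continuous at the zeros of the denominator.

Writing $|\cdot|$ for length, define the continuous functions

$$u^j_\lambda(\tau):=\sum_{\nu\text{ of generation }j}\mu_\nu(\lambda)\,\frac{|J_\nu\cap(-\infty,\tau]|}{|J_\nu|}.$$

The sums are locally finite. The functions $u^{j+1}$ and $u^j$ agree outside the interiors of the intervals of generation $j$. On such an interval $J_\nu$ they differ by at most $\mu_\nu\le2^{-j}$. Hence $u^j$ converges uniformly to a continuous $u$, nondecreasing in $\tau$. The function $u_\lambda$ increases by exactly $\mu_\nu(\lambda)$ across $J_\nu$ and is constant on the gaps of every generation.

Let $D_\lambda$ consist of those $\tau\in D$ along whose branch all $\mu_\nu(\lambda)$ are positive. Then $u_\lambda$ is locally constant outside $D_\lambda$ and is nonconstant on every neighborhood of a point of $D_\lambda$. Consequently $I(u_\lambda)\subset D_\lambda$. Each point of $D_\lambda\setminus I(u_\lambda)$ is the left endpoint of a component of $\mathbb R\setminus D_\lambda$, so there are at most countably many such points.

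If $\tau\in D_\lambda$, all cubes along its branch meet the closed set $\Phi(\lambda)$. Thus $\pi(\tau)\in\Phi(\lambda)$.

Conversely, let $y\in\Phi(\lambda)$. Some root cube contains $y$, and every node whose cube contains $y$ has at least two children with the same property. So uncountably many $\tau\in D_\lambda$ satisfy $\pi(\tau)=y$. At least one of them belongs to $I(u_\lambda)$. □

## 3. Continuous selections of the Pareto solution map

For diffuse cones, the hypotheses of Chuong's theorem give more than lower semi-continuity.

**Theorem 3.1.** *Let $K$ be diffuse, and let $(p_\lambda)$ be an admissible family on a compact set $\Lambda\subset\mathbb R^d$.*

(a) *For every $\lambda_0\in\Lambda$ and $\bar x\in\mathcal S(p_{\lambda_0})$, there is a continuous selection $s$ on a neighborhood of $\lambda_0$ in $\Lambda$ with $s(\lambda_0)=\bar x$.*

(b) *If $\bigcup_\lambda C(p_\lambda)$ is bounded, every continuous selection on a closed, possibly empty, subset of $\Lambda$ extends to a continuous selection on $\Lambda$.*

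**Proof.** (a) Fix $r>0$, and let $\Sigma$ be the boundary of the open ball $B(\bar x,r)$. By (ii), the compact sets

$$\{x\in C(p_{\lambda_0})\cap\Sigma\mid\hat f_{\lambda_0}(x)\le\hat f_{\lambda_0}(\bar x)+\varepsilon\},\qquad\varepsilon>0,$$

have empty intersection. Fix $\varepsilon$ for which this set is empty, and consider the level $a_0:=\hat f_{\lambda_0}(\bar x)+\varepsilon$, which does not depend on $\lambda$.

Since $M_{a_0}$ has a closed graph and $\Sigma$ is compact, $M_{a_0}(\lambda)\cap\Sigma=\emptyset$ for $\lambda$ near $\lambda_0$. By Lemma 2.3(a), also $\Pi_\lambda\bar x\in M^\circ_{a_0}(\lambda)\cap B(\bar x,r)$ for $\lambda$ near $\lambda_0$. Convexity now gives

$$\emptyset\ne M^\circ_{a_0}(\lambda)\subset M_{a_0}(\lambda)\subset B(\bar x,r) \tag{3.1}$$

on a compact neighborhood of $\lambda_0$. Apply Proposition 2.5 on that neighborhood, with $A=\{\lambda_0\}$ and $s_0(\lambda_0)=\bar x$.

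(b) Apply Proposition 2.5 with $a_0$ a constant so large that $M_{a_0}^\circ(\lambda)=C(p_\lambda)$ for all $\lambda$. □

For every other cone, Chuong's theorem has an inverse.

**Theorem 3.2.** *Let $\Lambda$ be a metric space, and let $\Phi:\Lambda\rightrightarrows\mathbb R^q$ have closed values.*

(a) *Suppose that $K$ is not diffuse, and let $\pi:\mathbb R\to\mathbb R^q$ be the map of Lemma 2.7, which depends only on $q$. Then $\Phi$ is lsc if and only if there is an admissible family in one decision variable such that*
$$\Phi(\lambda)=\pi(\mathcal S(p_\lambda))\qquad\forall\lambda\in\Lambda.$$

(b) *Suppose that $K=\mathbb R^m_+$ with $m\ge2$. Then $\Phi$ is lsc if and only if there is an admissible family in the variables $(\tau,x)\in\mathbb R\times\mathbb R^q$ such that*
$$\Phi(\lambda)=\{x\mid(\tau,x)\in\mathcal S(p_\lambda)\text{ for some }\tau\}\qquad\forall\lambda\in\Lambda.$$
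*All criteria but the first can be taken equal to one convex function that depends only on $q$.*

*In both cases one can take $g_\lambda\equiv-1$.*

**Proof.** By [5, Theorem 3.1], the Pareto solution map of an admissible family is lsc. So is its image under a continuous map, which proves both "if" parts.

Conversely, let $\Phi$ be lsc and take $u_\lambda$ from Lemma 2.7. With $g_\lambda\equiv-1$, every point is feasible and (i) holds. Joint continuity of $u$ makes the families below continuous in $P$.

(a) Put $f_\lambda:=f^{u_\lambda}$. By Lemma 2.6, $\mathcal S(p_\lambda)=I(u_\lambda)$ and (ii) holds. Lemma 2.7 gives the assertion.

(b) Let $v$ be the supremum of all affine minorants of

$$\psi(\tau,x):=\exp(-\tau)+\|x-\pi(\tau)\|.$$

Then $\exp(-\tau)\le v(\tau,x)\le\psi(\tau,x)$, so $v$ is finite, convex and continuous. We claim that

$$v(\tau,x)=\exp(-\tau)\iff x=\pi(\tau). \tag{3.2}$$

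The implication from right to left is clear. For the other, let $x_0=\pi(\tau_0)+r\xi$ with $r>0$ and $\|\xi\|=1$. Let $L$ be the affine function tangent to $\exp(-\tau)$ at $\tau_0$. The difference $\exp(-\tau)-L(\tau)$ is positive for $\tau\ne\tau_0$ and grows at least linearly as $|\tau|\to\infty$. The function $\|\pi(\tau)-\pi(\tau_0)\|-r/2$ is negative near $\tau_0$ and grows at most linearly. Hence, for some $\eta\in(0,1]$,

$$\eta\big(\|\pi(\tau)-\pi(\tau_0)\|-r/2\big)\le\exp(-\tau)-L(\tau)\qquad\forall\tau.$$

By the triangle inequality,

$$L(\tau)+\eta\big(\langle\xi,x-\pi(\tau_0)\rangle-r/2\big)$$

is an affine minorant of $\psi$. Its value at $(\tau_0,x_0)$ is $\exp(-\tau_0)+\eta r/2$, which proves (3.2).

Now put

$$f_\lambda(\tau,x):=\big(u_\lambda(\tau),v(\tau,x),\dots,v(\tau,x)\big).$$

Each component is quasiconvex. By (3.2), a point $(\tau,x)$ with $x\ne\pi(\tau)$ is dominated by $(\tau,\pi(\tau))$. If $\tau\notin I(u_\lambda)$, then $(\tau,\pi(\tau))$ is dominated by $(\tau',\pi(\tau'))$ for some $\tau'>\tau$.

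Finally, let $\tau\in I(u_\lambda)$ and $f_\lambda(\tau',x')\preceq_Kf_\lambda(\tau,\pi(\tau))$. The first criterion gives $\tau'\le\tau$. The second gives $\exp(-\tau')\le v(\tau',x')\le\exp(-\tau)$. Thus $\tau'=\tau$, and $x'=\pi(\tau)$ by (3.2). So (ii) holds and

$$\mathcal S(p_\lambda)=\{(\tau,\pi(\tau))\mid\tau\in I(u_\lambda)\}.$$

The projection of this set is $\Phi(\lambda)$. □

Theorem 3.2 gives a precise sense in which the conclusion of [5, Theorem 3.1] is optimal for a non-diffuse cone. Suppose that a property of multifunctions is preserved under continuous images and holds for the Pareto solution maps of all admissible families. Then it already holds for every closed-valued lsc multifunction from a metric space to $\mathbb R^q$.

Together with the examples below, the two theorems yield the following classification.

**Corollary 3.3.** *The following statements about $K$ are equivalent.*

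(a) *$K$ is diffuse.*

(b) *For every $n$, each admissible family on a compact subset of a Euclidean space has a local continuous selection through every efficient solution.*

(c) *For $n=1$, each admissible family on $[0,1]$ with nonempty efficient sets has a continuous selection on some nondegenerate subinterval.*

(d) *For every $n$ and every $p\in P_0$ with $C(p)$ bounded, $\mathcal S(p)$ is contractible.*

**Proof.** Theorem 3.1 gives (a)⇒(b), and (b)⇒(c) is immediate. Examples 3.5 and 3.6 show that (c) and (d), respectively, fail when (a) fails.

It remains to prove (a)⇒(d). The set $\mathcal S(p)$ is nonempty because $C(p)$ is compact. Apply Theorem 3.1(b) to the constant family $p_\lambda=p$ on a closed ball of any dimension. It shows that every continuous map from a sphere into $\mathcal S(p)$ extends over the ball.

Next, fix $\bar x\in\mathcal S(p)$ and $r>0$, and take $a_0$ as in (3.1). The set $\{x\in\mathcal S(p)\mid\hat f(x)<a_0\}$ is a neighborhood of $\bar x$ in $\mathcal S(p)$. By Proposition 2.5, every continuous map from a sphere into this neighborhood extends over the ball with values in $\mathcal S(p)\cap B(\bar x,r)$.

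Thus $\mathcal S(p)$ is $n$-connected and locally $n$-connected. By the Kuratowski–Dugundji theorem, a metrizable space of dimension at most $n$ with these two properties is an absolute retract, and hence contractible; see [9] and [11, Chapter V]. □

**Remark 3.4.** Diffuseness enters the proof of Theorem 3.1 only in Step 1 of Lemma 2.4. The finite dimension of $\Lambda$ enters only through the induction in that lemma. We do not know whether, for every diffuse cone, $\mathcal S$ has local continuous selections on the infinite-dimensional space $P_0$ itself.

We end with two examples, both valid for every non-diffuse cone. In the first there is no local continuous selection at all. The second shows that smooth data and a fixed compact feasible set do not restore the conclusion of Theorem 3.1.

**Example 3.5.** Let $\Lambda=[0,1]$, and enumerate all pairs of rationals $0\le\alpha_j<\beta_j\le1$, $j\ge1$. At the parameter $\lambda$, allow the digit $0$ in position $j$ if $\lambda<\beta_j$, and the digit $2$ if $\lambda>\alpha_j$. Put

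$$\Phi(\lambda):=\Big\{\sum_{j\ge1}\delta_j3^{-j}\ \Big|\ \delta_j\text{ is allowed in position }j\text{ for every }j\Big\}.$$

This is a nonempty compact subset of the Cantor set. Any finite string of allowed digits remains allowed at nearby parameters and can be completed there, so $\Phi$ is lsc. Theorem 3.2(a) provides an admissible family with $\pi(\mathcal S(p_\lambda))=\Phi(\lambda)$.

Suppose that this family has a continuous selection $s$ on a nondegenerate interval. Then $\pi\circ s$ is a continuous map from that interval into the Cantor set, so it is constant. But the interval contains some pair $\alpha_j<\beta_j$. The $j$th digit of $\pi\circ s$ is $0$ at $\alpha_j$ and $2$ at $\beta_j$, a contradiction.

**Example 3.6.** Let $\Lambda=[0,1]$, $n=1$ and $g_\lambda(\tau,t):=\tau(\tau-1)$. Then $C(p_\lambda)=[0,1]$ and (i) holds. Choose a $C^\infty$ function $\varphi\ge0$ on $\mathbb R^2$ that is positive exactly on the open set

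$$\bigcup_{j\ge1}(-1/j,\,1/j)\times(4^{-j},\,2\cdot4^{-j}).$$

Put $u_\lambda(\tau):=\int_0^\tau\varphi(\lambda,\sigma)\,d\sigma$ and $f_\lambda:=f^{u_\lambda}$. The data are $C^\infty$ in $(\lambda,\tau)$. By (2.6), hypothesis (ii) holds, and

$$\mathcal S(p_0)=\{0,1\}\cup\bigcup_{j\ge1}[4^{-j},2\cdot4^{-j}),\qquad
\mathcal S(p_\lambda)=\{1\}\cup\bigcup_{1\le j<1/\lambda}[4^{-j},2\cdot4^{-j})\quad(\lambda>0).$$

The set $\mathcal S(p_0)$ is disconnected, contains every $\mathcal S(p_\lambda)$, and has $\{0\}$ as a component. A continuous selection on $[0,\varepsilon)$ with $s(0)=0$ would therefore vanish identically. This is impossible, since $0\notin\mathcal S(p_\lambda)$ for $\lambda>0$.

## References

[1] J. Benoist, Connectedness of the efficient set for strictly quasiconcave sets, J. Optim. Theory Appl. 96 (1998) 627–654.

[2] J. Benoist, Contractibility of efficient frontier of simply shaded sets, J. Global Optim. 25 (2003) 321–335.

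[3] J. Benoist, J.M. Borwein, N. Popovici, A characterization of quasiconvex vector-valued functions, Proc. Amer. Math. Soc. 131 (2003) 1109–1113.

[4] B. Chen, Y. Han, Contractibility of the solution sets for set optimization problems, arXiv:2311.15185.

[5] T.D. Chuong, Lower semi-continuity of the Pareto solution map in quasiconvex semi-infinite vector optimization, J. Math. Anal. Appl. 388 (2012) 443–450.

[6] T.D. Chuong, N.Q. Huy, J.-C. Yao, Pseudo-Lipschitz property of linear semi-infinite vector optimization problems, European J. Oper. Res. 200 (2010) 639–644.

[7] T.D. Chuong, J.-C. Yao, Sufficient conditions for pseudo-Lipschitz property in convex semi-infinite vector optimization problems, Nonlinear Anal. 71 (2009) 6312–6322.

[8] J. Cotrina, R. Fierro, Inverse maximum theorems and some consequences, arXiv:2201.13136.

[9] J. Dugundji, Absolute neighborhood retracts and local connectedness in arbitrary metric spaces, Compos. Math. 13 (1958) 229–246.

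[10] R. Engelking, Dimension Theory, North-Holland, Amsterdam, 1978.

[11] S.-T. Hu, Theory of Retracts, Wayne State University Press, Detroit, 1965.

[12] H. Komiya, Inverse of the Berge maximum theorem, Econom. Theory 9 (1997) 371–375.

[13] D.T. Luc, Structure of the efficient point set, Proc. Amer. Math. Soc. 95 (1985) 433–440.

[14] E. Michael, Continuous selections I, II, Ann. of Math. 63 (1956) 361–382; 64 (1956) 562–580.

[15] B. Peleg, Topological properties of the efficient point set, Proc. Amer. Math. Soc. 35 (1972) 531–536.

[16] D. Repovš, P.V. Semenov, Continuous Selections of Multivalued Mappings, Kluwer, Dordrecht, 1998.

[17] A.R. Warburton, Quasiconcave vector maximization: connectedness of the sets of Pareto-optimal and weak Pareto-optimal alternatives, J. Optim. Theory Appl. 40 (1983) 537–557.
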